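\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{exa}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\newcommand{\Ind}[1]{\mathit{IndInv}_{#1}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\tuple}[1]{\langle #1 \rangle}
\newcommand{\preach}[1]{\stackrel{*}{\leadsto}_{#1}}
\newcommand{\PSPACE}{\textup{PSPACE}}
\newcommand{\EXPSPACE}{\textup{EXPSPACE}}

\title{One-Clause Invariants in Regular Model Checking:\\
A Short Proof of PSPACE-Completeness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

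\begin{abstract}
Esparza, Raskin and Welzel-Mohr overapproximate the reachable configurations of a length-preserving regular transition system by means of inductive CNF formulas with at most $b$ clauses. They show that the approximation is regular. Their main technical result is that for $b=1$ it is recognized by a nondeterministic automaton of single exponential size whose transitions can be tested in polynomial time. They also show that, for $b=1$, deciding whether it avoids a regular set of unsafe configurations is PSPACE-complete.

We give short, self-contained proofs of the two results for $b=1$. The original automaton computes a largest inductive clause, and its correctness is proved by gluing together tables of runs. Our automaton computes no clause, and the gluing is replaced by the observation that a sign in $\{-1,0,+1\}$ cannot increase along a run. If the initial automaton has $n_I$ states and the transducer has $n_T$ states, our automaton has fewer than $e\cdot n_T!\cdot n_I$ states. For $n_I=1$ and unrestricted alphabets, this is optimal up to the factor $e$.
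\end{abstract}

\section{Introduction}

In regular model checking \cite{BJNT00}, the configurations of a system are words. An automaton $\I$ describes the initial configurations, and a transducer $\T$ describes the steps. Throughout this paper $\T$ is length-preserving. It is undecidable whether such a system can reach a regular set $L(\U)$ of unsafe configurations, so one looks for regular supersets of the reachable configurations that avoid $L(\U)$.

Esparza, Raskin and Welzel-Mohr \cite{ERW22,ERW25} introduced a decreasing sequence of such supersets. The set $\Ind{b}$ consists of the configurations that cannot be separated from some initial configuration by any inductive formula with at most $b$ clauses. The case $b=1$ already establishes most of the properties in their benchmarks. We prove their results in the following form, where $n_I$ and $n_T$ are the numbers of states of $\I$ and $\T$.

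\begin{thm}\label{thm:main}
For length-preserving regular transition systems, with unsafe configurations given by a nondeterministic finite automaton (NFA) $\U$, the following hold.
\begin{enumerate}
\item For every fixed $b\ge1$, the set $\Ind{b}$ is recognized by an effectively constructible NFA of double exponential size, and deciding $\Ind{b}\cap L(\U)=\emptyset$ is in \EXPSPACE.
\item The set $\Ind{1}$ is recognized by an NFA with fewer than $e\cdot n_T!\cdot n_I$ states. The states have descriptions of polynomial length, and the initial states, final states and transitions can be recognized in polynomial time.
\item Deciding $\Ind{1}\cap L(\U)=\emptyset$ is \PSPACE-complete.
\end{enumerate}
\end{thm}

Part (1) already has a short proof, which we recall for completeness. Our contribution is a simpler proof of parts (2) and (3). Part (2) is the main technical result of \cite{ERW25} (Theorem~5.11), with a smaller set of states: the bound obtained there is $2\cdot4^{n_T}(n_T+1)^{n_T}n_I$.

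The proof in \cite{ERW25} first builds a transducer that maps a configuration $w$ to the largest inductive clause that $w$ violates. This transducer guesses, one column at a time, a table of transitions from which the clause can be read. A subset construction certifies that the table is complete. A concatenation lemma for fragments of tables shows that the guessed columns can be assembled into one table.

We remove both of these steps. Completeness need not be certified, because an incomplete table can only make the automaton accept less. The columns need not be assembled, because they can be tested directly against an arbitrary inductive clause violated by $w$. The clause assigns a sign to every state of $\T$ at every position, and the first non-zero sign in a column can only go down from left to right. It starts at most $0$ and ends at least $0$, so all signs in the columns vanish. This is enough for correctness (Lemma~\ref{lem:sound}).

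For the lower bound in (3), a few lines of reduction from automata intersection replace the simulation of a Turing machine and the analysis of its invariants.

\paragraph{Related work.}
The closest work is \cite[Section~5]{ERW25}, and we keep several of its ideas. These are the backward saturation starting from $w$, the columns (there called local separation refinements), their summaries by first-appearance lists, and the greedy construction of a column. The sign argument, the smaller automaton, the reduction and the lower bound on the number of states do not appear there. The approach is also the subject of Welzel-Mohr's thesis \cite{W24}. Czerner et al.\ \cite{CEKW24} extend it to regular abstraction frameworks and prove \EXPSPACE-completeness when the framework is part of the input. Their account of \PSPACE-hardness again simulates a Turing machine.

Automata whose states are columns of transducer states are an older tool of regular model checking; see \cite{AJNO02}. In the saturation, information travels in both directions along the word, as it does in two-way alternating automata. Geffert and Okhotin \cite{GO14} showed that turning those into NFAs costs $2^{\Theta(n\log n)}$ states, the same order of growth as here. We use none of these results. Beyond elementary automata constructions, we rely only on Savitch's theorem \cite{S70} and the \PSPACE-hardness of automata intersection \cite{K77}.

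\paragraph{Structure of the paper.}
Sections~\ref{sec:prelim} and~\ref{sec:boxes} give the definitions and translate clauses into boxes. Section~\ref{sec:regular} recalls the proof of part (1). Section~\ref{sec:upper} proves part (2) and membership in \PSPACE, and Section~\ref{sec:hard} proves hardness. Section~\ref{sec:size} shows that the factorial bound cannot be avoided, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

We write $[m,n]$ for $\{m,\dots,n\}$ and $w[j]$ for the $j$-th letter of a word $w$.

\paragraph{Automata and transducers.}
An NFA may have several initial states. Deterministic automata (DFAs) are complete. A \emph{transducer} is an NFA over a product alphabet $\Sigma\times\Gamma$. For words $s,t$ of equal length, $\tuple{s,t}$ is the word whose $j$-th letter is $\tuple{s[j],t[j]}$.

\paragraph{Regular transition systems.}
A \emph{regular transition system} (RTS) is a triple $\tuple{\Sigma,\I,\T}$, where $\I$ is an NFA over the finite alphabet $\Sigma$ and $\T$ is a transducer over $\Sigma\times\Sigma$. The words of $\Sigma^*$ are its \emph{configurations}, and those in $L(\I)$ are \emph{initial}. If $\T$ accepts $\tuple{s,t}$, we write $s\leadsto t$ and speak of a transition with \emph{source} $s$ and \emph{target} $t$. A configuration is \emph{reachable} if zero or more transitions lead to it from an initial one.

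To avoid confusion, we call the moves of $\T$ itself \emph{edges}. The edge $(p,x,y,q)$ goes from its \emph{left state} $p$ to its \emph{right state} $q$, and reads the \emph{source letter} $x$ and the \emph{target letter} $y$.

\begin{exa}[Token passing]\label{exa:token}
Let $\Sigma=\{0,1\}$ and $L(\I)=10^*$. Let $\T$ have the initial state $q_0$, the final state $q_2$, and the edges
\[
(q_0,0,0,q_0),\quad(q_0,1,0,q_1),\quad(q_1,0,1,q_2),\quad(q_2,0,0,q_2).
\]
Each transition moves a single token one place to the right.
\end{exa}

\section{Bounded inductive formulas and closed boxes}\label{sec:boxes}

Fix an RTS and a bound $b\ge1$. (For $b=0$ the only formula is \emph{true}, and there is nothing to prove.) Since transitions preserve length, each length $\ell$ can be treated separately.

A \emph{clause} of length $\ell$ is given by sets $Y_1,\dots,Y_\ell\subseteq\Sigma$. A configuration $w\in\Sigma^\ell$ satisfies it if $w[j]\in Y_j$ for some $j$. A \emph{$b$-formula} of length $\ell$ is a conjunction of at most $b$ such clauses. It is \emph{inductive} if, for all $s,t\in\Sigma^\ell$ with $s\leadsto t$, it holds in $t$ whenever it holds in $s$.

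\begin{defi}[\cite{ERW25}]\label{def:ind}
For $u,w\in\Sigma^\ell$, write $u\preach{b}w$ if $w$ satisfies all inductive $b$-formulas of length $\ell$ that $u$ satisfies. The set $\Ind{b}$ consists of all $w$ such that $u\preach{b}w$ for some initial $u$.
\end{defi}

Clearly $\Ind{b}$ contains the reachable configurations, and $\Ind{b}\subseteq\Ind{1}$.

For $b=1$ we work with complements. A \emph{box} is a set $X=X_1\times\dots\times X_\ell\subseteq\Sigma^\ell$ with $X_j\subseteq\Sigma$. It is \emph{closed} if $s\leadsto t$ and $t\in X$ imply $s\in X$.

\begin{lem}\label{lem:box}
We have $u\preach{1}w$ iff every closed box containing $w$ contains $u$.
\end{lem}
\begin{proof}
The configurations violating the clause $Y_1,\dots,Y_\ell$ form the box with $X_j=\Sigma\setminus Y_j$, and every box arises in this way. The clause is inductive iff the box is closed. The claim is now the contrapositive of Definition~\ref{def:ind}.
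\end{proof}

In Example~\ref{exa:token}, the box $\{0\}^\ell$ is closed and contains no initial configuration. Hence every configuration of $\Ind{1}$ has a token.

\section{A double exponential automaton for every $b$}\label{sec:regular}

This section follows \cite[Section~4]{ERW25} and \cite[Section~3.2]{CEKW24}. Nothing later depends on it.

An \emph{interpreter} is a deterministic transducer $\V$ over some alphabet $\Sigma\times\Gamma$. We regard each $W\in\Gamma^\ell$ as a formula, satisfied by those $w\in\Sigma^\ell$ for which $\V$ accepts $\tuple{w,W}$. Using these formulas in Definition~\ref{def:ind} gives a relation $\preach{\V}$ and a set $\Ind{\V}$. To recover $\Ind{b}$, take $\Gamma=(2^\Sigma)^b$ and the interpreter with $2^b$ states that records which of the $b$ clauses have been satisfied so far.

\begin{thm}\label{thm:regular}
Let $\V$ have $n_V$ states, and let $K=n_V^2\,2^{n_Tn_V^2}$. One can construct an NFA for $\Ind{\V}$ with at most $n_I2^K$ states.
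\end{thm}
\begin{proof}
An NFA with $n_Tn_V^2$ states accepts the non-inductive words $W$. It guesses $s$ and $t$, and checks that $\T$ accepts $\tuple{s,t}$ and that $\V$ accepts $\tuple{s,W}$ but not $\tuple{t,W}$. Determinizing and complementing gives a DFA $D$ for the inductive words.

An NFA with $K$ states accepts the complement of $\preach{\V}$. On input $\tuple{u,w}$ it guesses $W$, and checks that $D$ accepts $W$ and that $\V$ accepts $\tuple{u,W}$ but not $\tuple{w,W}$. Determinize and complement again. The NFA for $\Ind{\V}$ guesses $u$, and runs this DFA on $\tuple{u,w}$ and $\I$ on $u$.
\end{proof}

Suppose that $\V$ is part of the input, or is the interpreter for a fixed $b$. A state of the last NFA can be stored in exponential space. Its successors can be found in exponential space by going through the letters of $\Gamma$ and the $K$ states of the intermediate NFA. So a word accepted by both this NFA and $\U$ can be guessed letter by letter in exponential space. With Savitch's theorem, this proves Theorem~\ref{thm:main}(1).

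\begin{rem}\label{rem:variant}
The introduction of \cite{ERW25} describes $\Ind{b}$ as the intersection of all inductive $b$-invariants. This is the set $J_b\supseteq\Ind{b}$ of all $w$ satisfying every inductive $b$-formula that holds in all initial configurations of length $|w|$. The same argument gives $J_b$ a double exponential DFA and the \EXPSPACE{} bound. Add $n_In_V$ states to the first NFA, so that it also accepts the $W$ violated by some initial configuration, and omit $u$ from the rest of the construction. We shall see that $J_1=\Ind{1}$.

For $\Ind{b}$ itself, Theorem~\ref{thm:regular} gives an NFA, as does \cite[Theorem~4.10]{ERW25}. Corollary~4.11 of that paper is worded for DFAs, with a bound linear in $n_I$. We do not claim that bound, and it cannot hold for DFAs: if there are no transitions, then $\Ind{b}=L(\I)$.
\end{rem}

\section{Safety with one clause is in PSPACE}\label{sec:upper}

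We define an automaton $\A_1$ and show three things:
\begin{itemize}
\item it accepts every configuration of $\Ind{1}$ (Lemma~\ref{lem:complete});
\item it accepts nothing else (Lemma~\ref{lem:sound});
\item its transitions can be tested in polynomial time (Lemma~\ref{lem:test}).
\end{itemize}

A \emph{list} is a possibly empty sequence of distinct states of $\T$. The \emph{first-appearance list} of a sequence of states is obtained by deleting each entry that repeats an earlier one.

\begin{defi}
A \emph{column} for a letter $c$ is a sequence of edges
\[
(p_1,x_1,y_1,q_1),\ \dots,\ (p_m,x_m,y_m,q_m),\qquad m\ge0,
\]
such that $y_i\in\{c,x_1,\dots,x_{i-1}\}$ for all $i$. It \emph{supplies} the letters $c,x_1,\dots,x_m$. Its \emph{left} and \emph{right lists} are the first-appearance lists of $p_1\cdots p_m$ and $q_1\cdots q_m$.
\end{defi}

\begin{defi}\label{def:aut}
The states of $\A_1$ are the pairs $(\alpha,r)$, where $\alpha$ is a list and $r$ is a state of $\I$. Such a pair is initial if $r$ and all entries of $\alpha$ are initial, and final if $r$ and all entries of $\alpha$ are final. There is a transition $(\alpha,r)\xrightarrow{c}(\beta,r')$ if some column for $c$, with left list $\alpha$ and right list $\beta$, supplies a letter $d$ such that $r\xrightarrow{d}r'$ in $\I$.
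\end{defi}

\begin{exa}
In Example~\ref{exa:token}, let $w=001$. Write the runs of $\T$ for $010\leadsto001$ and $100\leadsto010$ one below the other:
\[
\begin{array}{ccc}
(q_0,0,0,q_0)&(q_0,1,0,q_1)&(q_1,0,1,q_2)\\
(q_0,1,0,q_1)&(q_1,0,1,q_2)&(q_2,0,0,q_2)
\end{array}
\]
Read downwards, these are columns for $0$, $0$ and $1$. They supply the letters of the initial configuration $100$. So $\A_1$ accepts $w$, passing through the lists $q_0$, $q_0q_1$, $q_1q_2$, $q_2$.
\end{exa}

\begin{lem}\label{lem:complete}
If every closed box containing $w$ contains an initial configuration, then $\A_1$ accepts $w$.
\end{lem}
\begin{proof}
Let $\ell=|w|$, and start from the box $X$ with $X_j=\{w[j]\}$. While $X$ is not closed, pick $s\leadsto t$ with $t\in X$ and $s\notin X$, record an accepting run of $\T$ on $\tuple{s,t}$, and add $s[j]$ to $X_j$ for each $j$. The box grows at each step, so the process ends with a closed box $X$. By assumption, $X$ contains an initial configuration $u$. Let $r_0\cdots r_\ell$ be an accepting run of $\I$ on $u$.

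Take the recorded runs in order, and let $\alpha_j$ be the first-appearance list of their states after $j$ letters. By construction, their $j$-th edges form a column for $w[j]$ with left list $\alpha_{j-1}$ and right list $\alpha_j$. It supplies all of $X_j$, and in particular $u[j]$. Hence $(\alpha_0,r_0)\cdots(\alpha_\ell,r_\ell)$ is an accepting run of $\A_1$ on $w$.
\end{proof}

In an arbitrary run of $\A_1$, neighbouring columns share only a list. They may have different heights, and their edges need not line up to form runs of $\T$. The next lemma shows that this does no harm.

\begin{lem}\label{lem:sound}
If $\A_1$ accepts $w$, then some initial configuration lies in every closed box containing~$w$.
\end{lem}
\begin{proof}
Take an accepting run $(\alpha_0,r_0)\cdots(\alpha_\ell,r_\ell)$ on $w$. Let the column $\gamma_j$ and the letter $u[j]$ witness its $j$-th transition. Then $u$ is an initial configuration. We fix a closed box $X$ containing $w$ and prove $u\in X$.

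Say that an edge is \emph{allowed at} $j$ if its target letter is in $X_j$. For $j\in[0,\ell]$, let $L_j$ be the set of states of $\T$ reached from an initial state by a path of edges allowed at $1,\dots,j$, respectively. Let $R_j$ be the set of states from which a path of edges allowed at $j+1,\dots,\ell$ reaches a final state. Define the \emph{sign}
\[
\sigma_j(q)=
\begin{cases}
-1&\text{if }q\notin R_j,\\
\phantom{+}0&\text{if }q\in R_j\cap L_j,\\
+1&\text{if }q\in R_j\setminus L_j.
\end{cases}
\]
Every edge $(p,x,y,q)$ allowed at $j$ has two properties.
\begin{itemize}
\item[(a)] $\sigma_{j-1}(p)\ge\sigma_j(q)$. Indeed, $p\notin R_{j-1}$ implies $q\notin R_j$, and $p\in L_{j-1}$ implies $q\in L_j$.
\item[(b)] If the edge is \emph{neutral}, meaning $\sigma_{j-1}(p)=\sigma_j(q)=0$, then $x\in X_j$. Indeed, it is then the $j$-th edge of an accepting run with target in $X$. As $X$ is closed, the source is in $X$ too.
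\end{itemize}
Extend $\sigma_j$ to sequences of states by taking the first non-zero sign, or $0$ if there is none. Deleting repetitions does not change this value.

Now go through the edges of $\gamma_j$ in order. As long as all previous edges are neutral, the letters supplied so far lie in $X_j$, and so the next edge is allowed at $j$. This follows by induction from $w[j]\in X_j$ and (b). There are therefore two cases.
\begin{itemize}
\item All edges of $\gamma_j$ are neutral. Then $\sigma_{j-1}(\alpha_{j-1})=\sigma_j(\alpha_j)=0$ and $u[j]\in X_j$.
\item There is a first edge that is not neutral. It is allowed at $j$, so by (a) its left state has sign $+1$ or its right state has sign $-1$. Hence $\sigma_{j-1}(\alpha_{j-1})=+1$ or $\sigma_j(\alpha_j)=-1$.
\end{itemize}
In both cases $\sigma_{j-1}(\alpha_{j-1})\ge\sigma_j(\alpha_j)$. The entries of $\alpha_0$ are initial and so lie in $L_0$. Those of $\alpha_\ell$ are final and so lie in $R_\ell$. Therefore
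\[
0\ \ge\ \sigma_0(\alpha_0)\ \ge\ \sigma_1(\alpha_1)\ \ge\ \cdots\ \ge\ \sigma_\ell(\alpha_\ell)\ \ge\ 0 .
\]
All these signs are $0$, so the second case never occurs. Thus $u\in X$.
\end{proof}

\begin{lem}\label{lem:test}
One can decide in polynomial time whether $(\alpha,r)\xrightarrow{c}(\beta,r')$ is a transition of $\A_1$.
\end{lem}
\begin{proof}
Say that a column for $c$ \emph{fits} if its left and right lists are prefixes of $\alpha$ and $\beta$. Starting from the empty column, append unused edges for as long as this can be done with the result a fitting column. This takes polynomial time and ends with a column $\gamma^*$.

We claim that $\gamma^*$ contains every edge of every fitting column $\gamma$. Otherwise, let $(p,x,y,q)$ be the first edge of $\gamma$ missing from $\gamma^*$. The earlier edges of $\gamma$ occur in $\gamma^*$. So $\gamma^*$ supplies $y$, its left list contains all states preceding $p$ in $\alpha$, and its right list contains all states preceding $q$ in $\beta$. The edge could then have been appended, a contradiction.

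Consequently, if any column witnesses the transition, then $\gamma^*$ does, and it suffices to inspect~$\gamma^*$.
\end{proof}

We can now prove Theorem~\ref{thm:main}(2).

\begin{thm}\label{thm:aut}
The NFA $\A_1$ recognizes $\Ind{1}$ and has fewer than $e\cdot n_T!\cdot n_I$ states. Its initial states, final states and transitions can be recognized in polynomial time.
\end{thm}
\begin{proof}
In the terms of Remark~\ref{rem:variant}, the hypothesis of Lemma~\ref{lem:complete} says that $w\in J_1$. Lemmas~\ref{lem:box}, \ref{lem:complete} and~\ref{lem:sound} give $\Ind{1}\subseteq J_1\subseteq L(\A_1)\subseteq\Ind{1}$. The number of lists is $\sum_{i=0}^{n_T}n_T!/i!<e\cdot n_T!$. The last assertion follows from Definition~\ref{def:aut} and Lemma~\ref{lem:test}.
\end{proof}

Padding the lists to length $n_T$ and adding constant components embeds our states into the state set prescribed in \cite[Theorem~5.11]{ERW25}. So that theorem also follows as stated.

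\begin{cor}\label{cor:pspace}
Deciding $\Ind{1}\cap L(\U)=\emptyset$ is in \PSPACE.
\end{cor}
\begin{proof}
Guess accepting runs of $\A_1$ and $\U$ on a common word, storing only the current pair of states. By Savitch's theorem, non-emptiness is in \PSPACE, and hence so is emptiness.
\end{proof}

\section{Safety with one clause is PSPACE-hard}\label{sec:hard}

Kozen \cite{K77} showed that it is \PSPACE-hard to decide whether given DFAs $B_1,\dots,B_k$ over an alphabet $\Lambda$ accept a common word. (Describe a computation of a linearly bounded machine as a word of pairs, each consisting of an instruction and a head position. One DFA checks the control states and head movements, and one DFA for each tape cell checks the symbols read from that cell.) After prefixing a fixed letter to all the languages, we may assume that none contains the empty word.

\begin{prop}\label{prop:hard}
For every $b\ge1$, deciding $\Ind{b}\cap L(\U)=\emptyset$ is \PSPACE-hard.
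\end{prop}
\begin{proof}
Let $\Sigma=\Lambda\times[0,k]$. For $z\in\Lambda^+$, let $z^{(i)}$ be $z$ with every letter tagged by $i$. The initial configurations are all words $z^{(0)}$, and the unsafe ones are all words $z^{(k)}$. The transitions are
\[
z^{(i-1)}\leadsto z^{(i)}\qquad\text{for }i\in[1,k]\text{ and }z\in L(B_i).
\]
A disjoint union of relabelled copies of the $B_i$ recognizes them, so the instance can be built in polynomial time.

If all $B_i$ accept $z$, then $z^{(k)}$ is reachable and so belongs to $\Ind{b}$. If some $B_m$ rejects $z$, consider the box with $X_j=\{z[j]\}\times[m,k]$. It contains $z^{(k)}$ and no initial configuration. A transition with target in $X$ has the form $z^{(i-1)}\leadsto z^{(i)}$ with $i\ge m$ and $z\in L(B_i)$. Then $i>m$, so its source is in $X$. Thus $X$ is closed, and Lemma~\ref{lem:box} gives $z^{(k)}\notin\Ind{1}\supseteq\Ind{b}$.

Hence $\Ind{b}$ meets $L(\U)$ iff the $B_i$ accept a common word. Since \PSPACE{} is closed under complement, the claim follows.
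\end{proof}

Together with Corollary~\ref{cor:pspace}, this completes the proof of Theorem~\ref{thm:main}.

\section{Can the automaton be made smaller?}\label{sec:size}

One might hope to simplify $\A_1$ further by storing sets of states in place of lists. A fooling-set argument, in the style of \cite{B92}, rules this out in general.

\begin{prop}
For every $n\ge1$ there is an RTS with $n_I=1$ and $n_T=n$, over an alphabet of $(n+1)!$ letters, for which every NFA recognizing $\Ind{1}$ has at least $n!$ states.
\end{prop}
\begin{proof}
The letters are the pairs $(\pi,i)$, where $\pi$ is a permutation of $[1,n]$ and $i\in[0,n]$. A configuration is initial if all its letters have second component $n$. The states of $\T$ are $1,\dots,n$, all of them initial and final. For each $\pi$ and each $i\in[1,n]$, there is a loop at the state $\pi(i)$ with source letter $(\pi,i)$ and target letter $(\pi,i-1)$. The transitions of length two are therefore
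\[
(\pi,i)(\rho,k)\leadsto(\pi,i-1)(\rho,k-1)\qquad\text{where }i,k\in[1,n]\text{ and }\pi(i)=\rho(k).
\]

Put $w_{\pi,\rho}=(\pi,0)(\rho,0)$. Each $w_{\pi,\pi}$ is reachable from $(\pi,n)(\pi,n)$. For $\pi\ne\rho$, let $m$ be least with $\pi(m)\ne\rho(m)$. The box with $X_1=\{\pi\}\times[0,m-1]$ and $X_2=\{\rho\}\times[0,m-1]$ contains $w_{\pi,\rho}$ and no initial configuration. It is closed, because $i,k\le m$ and $\pi(i)=\rho(k)$ force $i=k<m$.

So $w_{\pi,\rho}\in\Ind{1}$ iff $\pi=\rho$. In an NFA for $\Ind{1}$, accepting runs on the $n!$ words $w_{\pi,\pi}$ must therefore have pairwise different middle states.
\end{proof}

\section{Conclusion}\label{sec:concl}

To recognize $\Ind{1}$, it suffices to guess an initial configuration together with the order in which the states of the transducer are first used at each position. A monotone sign shows that local checks of these orders are sound, and over unrestricted alphabets the resulting factorial bound cannot be avoided. Our argument depends on the complement of a clause being a single box. For fixed $b\ge2$ it does not narrow the gap between \PSPACE{} and \EXPSPACE.

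\end{document}
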